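# ON ESTIMATING A PARAMETER WITHOUT ITS SCORE FUNCTION: QUANTUM OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Klaassen, van der Vaart and van Zwet (1988) considered models in which the nuisance parameter admits a sufficient statistic. They proved that an unbiased estimator of a real parameter $\theta$ can approach the Cramér–Rao bound only if the score function can be estimated from the same sample. We show that this principle fails for quantum observations.

We consider the quantum symmetric location model, with a bounded generator, information bounded away from zero and $\theta$ in a short interval. A single sequence of estimators attains the information bound at every state, at a speed that does not involve the dimension of the system. For states of rank $r$ it needs about $r^2$ observations, up to logarithmic factors. In a submodel of dimension $2d$ with $d\gg r$, estimating the score function takes at least of order $rd$ observations, and if $d=\infty$ no estimator of it improves on zero. For this submodel we also find the exact minimax efficiency in estimating $\theta$ when the sample size is proportional to $r^2$. It is given by a Marchenko–Pastur integral.

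## 2. THE COST OF AN UNKNOWN STATE

A state is a positive operator $\rho$ of trace one on a separable Hilbert space $\mathcal H$. A sample of $N$ independent observations, or copies, is described by $\rho^{\otimes N}$. An estimator is the outcome of a measurement, i.e. of a positive operator valued measure on $\mathcal H^{\otimes N}$. In particular, measuring a bounded self-adjoint operator, or observable, $A$ in a state $\xi$ gives a random variable with moments $\operatorname{Tr}\xi A^k$. We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the trace, Hilbert–Schmidt and operator norms.

Let $H$ be a known observable with $\|H\|_\infty\le1$. Let $P_s$ be known orthogonal projections with sum $1$, whose ranges we call blocks, and put $\mathcal P(A)=\sum_sP_sAP_s$. The model is

$$\rho_\theta=e^{-i\theta H}\rho\,e^{i\theta H},\qquad \rho=\mathcal P(\rho),\tag{2.1}$$

where the state $\rho$ is the nuisance parameter. By a rotation, statements about a fixed $\theta$ reduce to $\theta=0$. There $A$ and $\mathcal P(A)$ have the same mean for every $\rho$, so the block diagonal observables play the part of a sufficient statistic for $\rho$.

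Let $L^2(\xi)$ be the completion of the bounded operators under $\langle A,B\rangle_\xi=\frac12\operatorname{Tr}\xi(A^*B+BA^*)$. Choose an orthonormal basis of eigenvectors $e_j$ of $\rho$, each lying in a block, with eigenvalues $\lambda_j$. Put

$$\varphi(x,y)=\frac{x-y}{x+y}\quad(x,y\ge0),\qquad\varphi(0,0)=0.$$

The score function, or symmetric logarithmic derivative, is the element $L\in L^2(\rho)$ with $\langle L,A\rangle_\rho=\operatorname{Tr}\rho'A$ for all $A$, where $\rho'=-i[H,\rho]$. Its matrix and the Fisher information are

$$L_{jk}=2i\varphi(\lambda_j,\lambda_k)H_{jk},\qquad I(\rho)=\|L\|_\rho^2\le4.\tag{2.2}$$

For known $\rho$ the Cramér–Rao bound is $1/(NI)$ (Helstrom (1976)).

Define the conditional score function and the conditional information by $L_C=L-\mathcal P(L)$ and $I_C=\|L_C\|_\rho^2$. Scores for $\rho$ are block diagonal, and $\mathcal P(L)$ is one of them, obtained by rotating $\rho$ with $\mathcal P(H)$. Hence $L_C$ is also the effective score function. In the corresponding classical situation, Klaassen, van der Vaart and van Zwet derive from any unbiased estimator $T_N$ an estimator $\hat J$, for known $\theta$, such that

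$$\operatorname{var}T_N\ge\frac1{NI_C}+\frac1N\,E\,\|\hat J-L_C/I_C\|^2.\tag{2.3}$$

Their proof needs unbiasedness only to first order at the parameter value considered.

Rather than estimate $\rho$ in (2.2), we shall replace it by an operator. Number the copies $0,\dots,n$, where $n=N-1$, let $(0\,l)$ interchange copies $0$ and $l$, and put

$$J=\sum_{l=1}^n(0\,l)\sum_sP_s^{(0)}P_s^{(l)}.\tag{2.4}$$

Averaging $J/n$ over copies $1,\dots,n$ gives the operator $\rho$ on copy $0$. If the blocks are one-dimensional, $J$ simply counts the other observations that coincide with observation $0$. In general $J$ has finitely many eigenvalues $a$, with spectral projections $\Pi_a$. Let $H^\circ=H-\mathcal P(H)$ act on copy $0$, write $a_+=\max(a,0)$, and define

$$\Lambda=2i\sum_{a,b}\varphi(a_+,b_+)\,\Pi_aH^\circ\Pi_b,\qquad G_N=\sum_i\Lambda_i.\tag{2.5}$$

Here $\Lambda_i$ is $\Lambda$ with copy $i$ in the role of copy $0$. These observables involve no knowledge of $\rho$. Finally, let

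$$\omega_n(\rho)=\sum_j\min(\lambda_j,n^{-1/2}).$$

**Theorem 2.1.** *Let $N\ge2$ and let $\rho=\mathcal P(\rho)$ have rank $r\le\infty$. Then $\operatorname{Tr}\rho^{\otimes N}G_N=0$ and, in $L^2(\rho^{\otimes N})$,*

$$\Delta:=\Big\|G_N-\sum_iL_{C,i}\Big\|^2=N\|\Lambda-L_C\|^2\le\min\{32N\omega_{N-1}(\rho),\,256r^2\}.\tag{2.6}$$

*Consequently, with $0/0=0$,*

$$\frac{\big(\frac d{d\theta}\operatorname{Tr}\rho_\theta^{\otimes N}G_N\big|_{\theta=0}\big)^2}{\operatorname{Tr}\rho^{\otimes N}G_N^2}\ge NI_C-\Delta.\tag{2.7}$$

Thus one unbiased estimating function retains all but $256r^2$ of the effective information, whatever the sample size and the dimension.

To obtain an estimator we specialize to the *symmetric location model*. Here there are two blocks, and the reflection $R=P_+-P_-$ satisfies $RHR=-H$. The assumption on $\rho$ becomes $R\rho R=\rho$, and $L_C=L$. Let $\Theta=[-\theta_0,\theta_0]$ and

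$$\varepsilon_N(\rho)=\Big\{\sum_j\min\big(\lambda_j,N^{-1/2}\log^2N\big)\Big\}^{1/2}+(\log N)^{-1/4}.$$

**Theorem 2.2.** *For every $c\in(0,4]$ there are $\theta_0>0$ and $C<\infty$, depending only on $c$, with the following property. In every symmetric location model there are estimators $T_N$ such that*

$$NI(\rho)\,E_{\rho,\theta}(T_N-\theta)^2\le1+C\varepsilon_N(\rho)\tag{2.8}$$

*whenever $\theta\in\Theta$, $I(\rho)\ge c$ and $\varepsilon_N(\rho)\le1/C$.*

Since $\varepsilon_N(\rho)\to0$ for every $\rho$, this is a quantum counterpart of the theorem of Stone (1975). The convergence is uniform over the states of rank at most $r$ as soon as $N/(r^2\log^4N)\to\infty$.

The theorem also covers the two-sample problem, in which $\rho$ need not have any symmetry and one observes $N$ pairs $\rho\otimes\rho_\theta$. Take the interchange for $R$, take $(1\otimes H-H\otimes1)/2$ for the generator, and take $\rho_{\theta/2}^{\otimes2}$ for the symmetric state. The information per pair is $I(\rho)/2$.

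We now turn to a submodel. Let $\mathcal H=\mathbb C^2\otimes\mathcal K$ with $2r\le d=\dim\mathcal K\le\infty$. In terms of the Pauli matrices, let $R=\sigma_z\otimes1$ and $H=\frac12\sigma_y\otimes1$. The nuisance parameter is a pair $Q=(Q_+,Q_-)$ of mutually orthogonal projections of rank $r$ in $\mathcal K$, and

$$\rho_\theta=\frac1{4r}\big\{1\otimes(Q_++Q_-)+(\sigma_z\cos\theta+\sigma_x\sin\theta)\otimes(Q_+-Q_-)\big\}.\tag{2.9}$$

A spin points in one of two opposite directions, and its sign is recorded in $\mathcal K$ in an unknown code. The state has rank $2r$, the score function is $L=\sigma_x\otimes(Q_+-Q_-)$, and $I=1$.

An estimator of $L$ is a measurement whose outcome is an observable on $\mathcal H$. A measurement is *separable* if its operators are weak limits of sums of tensor products of positive operators on single copies. This includes all adaptive schemes that measure one copy at a time.

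**Theorem 2.3.** *Consider model (2.9).*

*(i) If $\theta=0$ is known, every estimator $\hat L$ based on $N$ copies satisfies*

$$\sup_QE\|\hat L-L\|_\rho^2\ge1-\frac{24(N+r^2)}{rd}.\tag{2.10}$$

*(ii) If $d=\infty$, every separable estimator $T_N$ has $\sup_{Q,\theta\in\Theta}E(T_N-\theta)^2\ge\theta_0^2$.*

Note that $\hat L=0$ has risk $1$ and that $T_N=0$ has maximal risk $\theta_0^2$.

It remains to see what does limit the estimation of $\theta$. Take $m$ systems in the state $Q_+/r$, and a system $0$ in a pure state orthogonal to $Q_+$. Let $\nu_m$ be the distribution of the observable $1+r^{-1}\sum_{l=1}^m(0\,l)$. Let $m$ be binomial $(N-1,\frac12)$ and, given $m$, let $x\sim\nu_m$ and $y\sim\nu_{N-1-m}$ be independent. Define

$$e_{N,r}=\frac12E\,\frac{(x-y)^2}{x+y}.\tag{2.11}$$

Define $e(\alpha)$ by the same formula, with $x$ and $y$ independent Marchenko–Pastur variables of mean $1$ and variance $\alpha/2$.

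**Theorem 2.4.** *Consider model (2.9) with $N\ge2$, any $d\ge2r$ and fixed $\theta_0\in(0,\pi/8]$. Let $\mathcal R_{N,r}=\inf_T\sup_{Q,\theta\in\Theta}E(T-\theta)^2$, the infimum being over all estimators.*

*(i) Among observables whose mean is $\theta+o(\theta)$ as $\theta\to0$ for every $Q$, the smallest maximal variance at $\theta=0$ is $1/(Ne_{N,r})$. Moreover,*

$$\mathcal R_{N,r}\ge\frac1{Ne_{N,r}+\pi^2/\theta_0^2},\qquad1-\frac{2r^2}N\le e_{N,r}\le1-\frac{2r^2}{N-1+2r^2}.\tag{2.12}$$

*(ii) If $N\to\infty$ and $N/r^2\to\alpha\in(0,\infty)$, then $e_{N,r}\to e(\alpha)$ and $N\mathcal R_{N,r}\to1/e(\alpha)$.*

These theorems contradict the quantum analogue of (2.3). For $d=\infty$, that inequality and (2.10) would force a maximal variance of at least $2/N$. In fact a variance of at most $1/(N-2r^2)$ is attained when $N>2r^2$, and Theorem 2.2 gives efficiency over a whole interval. For estimators that are unbiased to first order, ignorance of $Q$ costs $2r^2$ observations in the limit, however large $Q$'s parameter space may be.

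The reason for the difference can be seen in the classical construction, which goes back to Klaassen and van Zwet (1985). It recovers a function by letting one observation run through all its values while the others are used again and again. The observable $\Lambda$ lets the other copies act on one copy as the score function would, but no description of that function can be read off from them. For classical observations, Klaassen (1987) obtained an asymptotic version of the principle. Dalalyan, Golubev and Tsybakov (2006) showed that score estimation determines the second order minimax risk in a white noise model.

Quantum semiparametric bounds are due to Tsang, Albarelli and Datta (2020); see also Tsang (2026). In fixed finite dimension, information bounds are attained by first estimating the state and then choosing the measurement (Barndorff-Nielsen and Gill (2000); Yang, Chiribella and Hayashi (2019)). Theorem 2.3 rules out that route here. For pure path-symmetric states in interferometry, Hofmann (2009) found an optimal measurement that does not depend on the state.

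Letting copies of an unknown state act through interchanges is an idea of Lloyd, Mohseni and Rebentrost (2014). Dimension-free procedures based on permutations are known for other tasks (e.g. Bădescu, O'Donnell and Wright (2019)). In model (2.9) the irrelevance of $d$ can be foreseen from unitary invariance, but a general $H$ has no such invariance. The order $r^2$ parallels the bounds of O'Donnell and Wright (2017) for estimating a spectrum, and $rd$ is the order familiar from tomography (Haah et al. (2017)). The proof of Theorem 2.3(ii) adapts an argument of Chen, Cotler, Huang and Li (2021).

We do not know whether the logarithms in Theorem 2.2 can be removed, and we have not treated unbounded generators.

## 3. PROOFS OF THE THEOREMS

We use Schur–Weyl duality and the following fact (Jucys (1974)). On $(\mathbb C^q)^{\otimes(m+1)}$, the operator $\sum_{l=1}^m(0\,l)$ acts as the content, column minus row, of the box that copy $0$ adds to the Young diagram of the other copies. The diagrams have at most $q$ rows, so the eigenvalues are integers in $[1-q,m]$.

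**Lemma 3.1.** *Let $\xi$ be a state on $\mathbb C^q$ and let $e$ be a unit eigenvector with eigenvalue $\lambda$. If $a$ is the outcome of $\sum_{l=1}^m(0\,l)$ in the state $ee^*\otimes\xi^{\otimes m}$, then $\lambda E(q+a)^{-1}\le1/(m+1)$.*

*Proof.* Let $e_{uv}^{(i)}$ be the matrix units on copy $i$ in an eigenbasis of $\xi$ containing $e$. Put $M_i=q+\sum_{l\ne i}(i\,l)\ge1$. The operator matrix $T$ with entries $T_{uv}=\sum_ie_{uv}^{(i)}$ is self-adjoint, and its entries commute with permutations. Direct multiplication gives $\sum_ve_{uv}^{(i)}T_{vw}=e_{uw}^{(i)}M_i$. By induction,

$$(T^k)_{uw}=\sum_ie_{uw}^{(i)}M_i^{k-1},\qquad k\ge1.$$

Choose a polynomial $f$ with $f(0)=0$ that equals $1$ at all nonzero eigenvalues of $T$ and of the $M_i$. Then $f(T)$ is a projection, so

$$\sum_ie_{uu}^{(i)}M_i^{-1}=f(T)_{uu}\le1.$$

Take the mean in $\xi^{\otimes(m+1)}$. ∎

**Proof of Theorem 2.1.** Since $J$ commutes with $\rho^{\otimes N}$, the maps $A\mapsto\Pi_aA\Pi_b$ are orthogonal projections in $L^2(\rho^{\otimes N})$ whose sum is the identity. In this space $H^\circ=\sum H_{jk}e_{jk}$, where $e_{jk}=e_je_k^*$ acts on copy $0$. Here and below the sum is over pairs in different blocks with $\lambda_j+\lambda_k>0$.

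Let $U$ be a diagonal unitary with entries $u_j$. Conjugation by $U^{\otimes N}$ is an isometry that commutes with the above projections and multiplies $e_{jk}$ by $u_j\bar u_k$. Hence the elements $\Pi_ae_{jk}\Pi_b$ are orthogonal for distinct $(a,b,j,k)$. It follows that

$$\|\Lambda-L_C\|^2=2\sum(\lambda_j+\lambda_k)|H_{jk}|^2\,E_{jk}\{\varphi(a_+,b_+)-\varphi(\lambda_j,\lambda_k)\}^2,\tag{3.1}$$

where $E_{jk}$ gives $(a,b)$ the probability $\|\Pi_ae_{jk}\Pi_b\|^2/\|e_{jk}\|^2$.

Let $\mu_j$ be the distribution of $J$ in the state $e_{jj}\otimes\rho^{\otimes n}$. Since $\|\Pi_ae_{jk}\|^2=\frac12(\lambda_k+\lambda_j)\mu_j\{a\}$, the first marginal of $E_{jk}$ is $\mu_j$. Likewise the second is $\mu_k$.

We shall use the inequality

$$(x'+y')\{\varphi(x,y)-\varphi(x',y')\}^2\le4(\sqrt x-\sqrt{x'})^2+4(\sqrt y-\sqrt{y'})^2.\tag{3.2}$$

To see it, let $\beta$ and $\beta'$ be the polar angles of $(\sqrt x,\sqrt y)$ and $(\sqrt{x'},\sqrt{y'})$, with angle $\pi/4$ at the origin. Then $\varphi(x,y)=\cos2\beta$ and $|\cos2\beta-\cos2\beta'|\le2|\sin(\beta-\beta')|$. Moreover, $(x'+y')^{1/2}|\sin(\beta-\beta')|$ is the distance from the second point to a line containing the first.

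Put $h_j=\int\{(a_+/n)^{1/2}-\lambda_j^{1/2}\}^2d\mu_j(a)$. By (3.1) and (3.2),

$$\|\Lambda-L_C\|^2\le8\sum|H_{jk}|^2\min(\lambda_j+\lambda_k,\,h_j+h_k).\tag{3.3}$$

In the state $e_{jj}\otimes\rho^{\otimes n}$, each term of (2.4) has mean $\lambda_j$ and square at most $1$. The product of two different terms has mean $\lambda_j^2$. So $\mu_j$ has mean $n\lambda_j$ and variance at most $n$, whence $h_j\le E|a/n-\lambda_j|\le n^{-1/2}$. Since $\sum_k|H_{jk}|^2\le1$, the right side of (3.3) is at most $32\omega_n(\rho)$.

Now let $r<\infty$. If $\lambda_j=0$, then $a\ge-r$ and $Ea=0$, so $h_j=Ea_+/n\le r/n$.

If $\lambda_j>0$, let the block of $\rho$ containing $e_j$ have trace $p$ and rank $q\le r$. The number $m$ of other copies in that block is binomial $(n,p)$. Conditioning on the blocks of all copies and applying Lemma 3.1 gives

$$\lambda_jE(q+a)^{-1}\le pE(m+1)^{-1}\le1/n.$$

With $x=(q+a)/n$ we obtain

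$$E(\sqrt x-\sqrt{\lambda_j})^2\le E\frac{(x-\lambda_j)^2}x=Ex-2\lambda_j+\lambda_j^2Ex^{-1}\le\frac qn.$$

As $0\le x-a_+/n\le q/n$, this yields $h_j\le4r/n$. The $|H_{jk}|^2$ in (3.3) sum to at most $2r$. Hence (3.3) is at most $128r^2/n\le256r^2/N$.

Finally, $\mathcal P$ applied to copy $i$ is an orthogonal projection in $L^2(\rho^{\otimes N})$. It annihilates $\Lambda_i$ and $L_{C,i}$, and it fixes $\Lambda_l$ and $L_{C,l}$ for $l\ne i$. The terms $\Lambda_i-L_{C,i}$ are therefore orthogonal, which proves (2.6). For the same reason $G_N$ is orthogonal to $1$ and to every $\mathcal P(L)_l$. So $G_N$ has mean zero, and the left side of (2.7) is the squared norm of the projection of $\sum_iL_{C,i}$ on $G_N$. This proves (2.7). ∎

The next lemma is a form of the continuity bound of Augusiak et al. (2016).

**Lemma 3.2.** *For any two states, $|I(\xi)^{1/2}-I(\rho)^{1/2}|\le4\|H\|_\infty\|\xi-\rho\|_1^{1/2}$.*

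*Proof.* For any observable $B$ we have $-i[H,\xi]=Z\xi^{1/2}+\xi^{1/2}Z^*$ with $Z=-i(H\xi^{1/2}-\xi^{1/2}B)$. By the Cauchy–Schwarz inequality,

$$I(\xi)^{1/2}\le2\|H\xi^{1/2}-\xi^{1/2}B\|_2.$$

For $\xi=\rho$, equality holds with $B_{jk}=2(\lambda_j\lambda_k)^{1/2}H_{jk}/(\lambda_j+\lambda_k)$. This is the entrywise product of $H$ with a positive semidefinite matrix whose diagonal entries are at most $1$, so $\|B\|_\infty\le\|H\|_\infty$. Use this $B$ for $\xi$, apply $\|\xi^{1/2}-\rho^{1/2}\|_2^2\le\|\xi-\rho\|_1$, and then interchange the two states. ∎

**Proof of Theorem 2.2.** Constants $C$ depend only on $c$. Write $\ell=\log N$, $\eta=\ell^{-1/4}$, $\varepsilon=\varepsilon_N(\rho)$ and $I=I(\rho)$. We may assume that $\varepsilon$ is small, and hence that $N$ is large. Divide the sample into $M=\lceil\ell^4\rceil$ batches of $m=\lfloor N/M\rfloor$ copies.

To use a batch at $t\in\Theta$, rotate its copies into the state $\rho_\delta$, where $\delta=\theta-t$ and $|\delta|\le2\theta_0\le1$. Split this state into its even and odd parts under conjugation by $R$:

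$$\rho_\delta=\bar\rho+W,\qquad\bar\rho=\tfrac12(\rho_\delta+\rho_{-\delta}).$$

The observable $\Lambda_i$ of the batch is odd in copy $i$ and even in every other copy. Its moments in $\rho_\delta^{\otimes m}$ are therefore

$$\begin{gathered}E\Lambda_1=\operatorname{Tr}(W\otimes\bar\rho^{\otimes(m-1)})\Lambda_1,\qquad E\Lambda_1^2=\operatorname{Tr}\bar\rho^{\otimes m}\Lambda_1^2,\\E\Lambda_1\Lambda_2=\operatorname{Tr}(W\otimes W\otimes\bar\rho^{\otimes(m-2)})\Lambda_1\Lambda_2.\end{gathered}\tag{3.4}$$

We have $\|W\|_1\le2|\delta|$ and $\|\bar\rho-\rho\|_1\le2\delta^2$. Lidskii's inequality gives $\omega_{m-1}(\bar\rho)\le2\varepsilon^2+2\delta^2$. By Theorem 2.1 and Lemma 3.2, the score function $\bar L$ of $\bar\rho$ satisfies

$$\|\Lambda-\bar L\|_{\bar\rho^{\otimes m}}+|I(\bar\rho)-I|\le C(\varepsilon+|\delta|).\tag{3.5}$$

Next we compare $W$ with $\delta\bar\rho'$. Put $K=\cos\delta H$ and $S=\sin\delta H$, and define operators from $\mathcal H\oplus\mathcal H$ to $\mathcal H$ by

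$$X=(K\rho^{1/2},\,S\rho^{1/2}),\qquad Z=\big(-i(S-\delta HK)\rho^{1/2},\,i\delta HS\rho^{1/2}\big).$$

Then $XX^*=\bar\rho$, $W-\delta\bar\rho'=ZX^*+XZ^*$ and $\|Z\|_2\le2\delta^2$. By the Cauchy–Schwarz inequality, $E\Lambda_1$ differs from $\delta\langle\bar L,\Lambda\rangle$ by at most $4\delta^2\|\Lambda\|$, with inner product and norm taken in $\bar\rho^{\otimes m}$.

We also need an operator bound. The eigenvalues of $J_+$ are integers in $[0,m]$. So $\|J_+e^{-uJ_+}\|_\infty$ is at most $\min(m,1/u)$ for $u\le1$, and at most $e^{-u}$ for $u\ge1$. From $\varphi(x,y)=\int_0^\infty(x-y)e^{-u(x+y)}du$ we get $\|\Lambda\|_\infty\le4(2+\log m)\le C\ell$.

Let $Y$ be the outcome of $G_m/m$. The preceding estimates give

$$\begin{gathered}|EY-\delta I|\le C|\delta|(\varepsilon+|\delta|),\qquad|E\Lambda_1^2-I|\le C(\varepsilon+|\delta|),\\EY^2\le\{I+C(\varepsilon+|\delta|)\}/m+C\ell^2\delta^2.\end{gathered}\tag{3.6}$$

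Take $\theta_0$ and $\varepsilon$ so small that $C(\varepsilon+2\theta_0)\le c/2$ in (3.6).

We now use stochastic approximation. A step of size $\gamma$ measures $Y$ on a fresh batch at $t$, and replaces $t$ by the point nearest to $t+\gamma Y$ in a given interval. If the interval contains $\theta$, the new squared error is at most $(\delta-\gamma Y)^2$. The estimator is built in three stages.

First take steps in $\Theta$ of constant size $\gamma=c_1/\ell^2$, with $c_1$ small. By (3.6), the mean squared errors $d_j$ satisfy

$$d_{j+1}\le(1-c\gamma/2)d_j+C\gamma^2/m.$$

After $C\ell^3$ steps they are at most $C/(m\ell^2)$. Let $t_0$ be the median of three independent runs. Then

$$E(t_0-\theta)^2\le\frac C{m\ell^2},\qquad P(|t_0-\theta|>\eta)\le3\Big(\frac C{m\ell^2\eta^2}\Big)^2\le\frac{C\eta}N.\tag{3.7}$$

The final estimator will lie in $\Theta$, so we may disregard the event in (3.7).

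Next measure $\Lambda_1^2$ on $\lceil\ell^3\rceil$ batches at $t_0$, and let $\hat I$ be the average, truncated to $[c,4]$. The outcomes lie in $[0,C\ell^2]$ and have bounded mean. By Bernstein's inequality and (3.6), $|\hat I-I|\le C\varepsilon$, except with conditional probability at most $2\exp(-\ell^{1/2}/C)$ given $t_0$.

Finally start from $t_0$ and use all remaining batches for steps in $\Theta\cap[t_0-\eta,t_0+\eta]$. The step sizes are $1/(j\hat I)$ for $j_0\le j<j_1$, where $j_0=\lceil\ell^{9/4}\rceil$ and $j_1\ge M(1-C/\ell)$. Let $T_N$ be the last iterate, and let $d_j$ now be the mean squared error given $t_0$ and $\hat I$.

Suppose that $|\hat I-I|\le C\varepsilon$. Since $|\delta|\le2\eta$ and $\ell^2/j\le\eta$, (3.6) yields

$$(j+1)d_{j+1}\le\Big(1-\frac\kappa j\Big)jd_j+\frac{1+C\varepsilon}{mIj},\qquad\kappa=1-C\varepsilon\ge\tfrac12.$$

By iteration,

$$j_1d_{j_1}\le\frac{1+C\varepsilon}{\kappa mI}+(j_0/j_1)^{1/2}j_0(t_0-\theta)^2.$$

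By (3.7) the last term has mean at most $C\ell^{-5/8}/m$. This case therefore contributes at most $(1+C\varepsilon)/(NI)$ to the risk.

For any other value of $\hat I$, (3.6) still gives $d_{j+1}\le d_j+C/(mj^2)$. These values contribute at most $C(m\ell^2)^{-1}\exp(-\ell^{1/2}/C)\le C\eta/N$. This proves (2.8). ∎

**Proof of Theorem 2.3.** (i) It suffices to treat finite $d\ge4r$. For smaller $d$ the bound is negative, and for $d=\infty$ we confine $Q$ to subspaces of increasing dimension.

Give $Q$ the uniform distribution, and let $\hat\rho$ be the posterior mean of $\rho$. The loss equals $1-2\operatorname{Tr}\rho'\hat L+\operatorname{Tr}\rho\hat L^2$, which is affine in $\rho$. The Bayes risk is therefore at least $1-EI(\hat\rho)$. The state $\rho_*=1/(2d)$ has information zero, so $I(\hat\rho)\le4\|\hat\rho-\rho_*\|_1$ by Lemma 3.2. By the symmetry between $Q_+$ and $Q_-$, it remains to show that the posterior mean $\xi$ of $Q_+/r$ satisfies

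$$E\|\xi-1/d\|_1\le6(N+r^2)/(rd).\tag{3.8}$$

By convexity we may also condition on $Q_-$ and on the signs of the copies. There remain $m\le N$ copies of $Q_+/r$, with $Q_+$ uniform in a space of dimension $d'=d-r$. By the hook-content formula, $\Xi_m=E(Q_+/r)^{\otimes m}$ acts on the component of a Young diagram as the product of $(r+a)/\{r(d'+a)\}$ over its contents $a$. With $J=\sum_{l=1}^m(0\,l)$, this gives

$$\Xi_{m+1}=(1\otimes\Xi_m)\frac{r+J}{r(d'+J)}\le(1\otimes\Xi_m)\frac{r+J}{r(d-2r)}.$$

Here we used that the factors commute and that $J\ge-r$ on the range of $1\otimes\Xi_m$.

Let $F\ge0$ be the density of the measurement at the observed outcome. Multiply by $1\otimes F$, take the partial trace over the $m$ copies, and normalize. We obtain

$$\xi\le\frac{r+V}{r(d-2r)},$$

where $V$ is the sum of the $m$ marginals of the state proportional to $\Xi_m^{1/2}F\Xi_m^{1/2}$. Thus $\xi-1/d'$ has trace zero and lies below a positive operator of trace $(r^2+m)/\{r(d-2r)\}$. Its trace norm is therefore at most $4(r^2+N)/(rd)$. The states $1/d'$ and $1/d$ are at distance $2r/d$, and (3.8) follows.

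(ii) Take $2r$ independent uniform unit vectors in a subspace of finite dimension $k$. Orthonormalize them, and let the first and last $r$ define $Q_+$ and $Q_-$. Using the original vectors instead changes the averaged state $E\rho_\theta^{\otimes N}$ by $o(1)$ in trace norm as $k\to\infty$.

For a uniform unit vector $v$ and vectors $w_1,\dots,w_m$ in the subspace, with $m\le N$, the permanent inequality of Marcus (1963) gives

$$E\prod_{i=1}^m|\langle w_i,v\rangle|^2=\frac{\operatorname{per}(\langle w_i,w_l\rangle)}{k(k+1)\cdots(k+m-1)}\ge\prod_{i=1}^m\frac{\|w_i\|^2}{k+N}.$$

Condition on which of the $2r$ vectors each copy carries, apply this inequality to each vector, and average. For a separable measurement, every event then has at least $(1+N/k)^{-N}$ times its probability in the state $(1/(2k))^{\otimes N}$.

Hence the averaged distributions of $T_N$ under $\theta_0$ and $-\theta_0$ merge in total variation as $k\to\infty$. Truncate $T_N$ to $\Theta$ and use $\frac12(T_N-\theta_0)^2+\frac12(T_N+\theta_0)^2\ge\theta_0^2$. ∎

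**Proof of Theorem 2.4.** (i) From now on permutations act on the factors $\mathcal K$ only, which does not change (2.4). Let $\mathcal A$ be the tensor product of the matrices on $(\mathbb C^2)^{\otimes N}$ with the group algebra of the symmetric group. Let $\tau$ be the trace on the group algebra that takes the coefficient of the identity.

For a vector $s$ of signs, put $D_s=\sum r^{-|\pi|}\pi$. The sum is over the permutations that preserve $s$, and $|\pi|$ is $N$ minus the number of cycles. Computing traces cycle by cycle shows that, for every $Q$ and every $A\in\mathcal A$,

$$\operatorname{Tr}\rho^{\otimes N}A=(\operatorname{Tr}\otimes\,\tau)(DA),\qquad D=2^{-N}\sum_s|s\rangle\langle s|\otimes D_s.$$

In particular $D\ge0$. Every permutation that moves $i$ is uniquely of the form $(i\,l)\pi$ with $\pi$ fixing $i$. Hence

$$D=(1+J_i/r)D^{(i)},\tag{3.9}$$

where $J_i$ is (2.4) for copy $i$, and $2D^{(i)}\ge0$ is the element $D$ for the other copies. The element $D^{(i)}$ commutes with $J_i$ and $H_i$. Since $D\ge0$, it vanishes on the eigenspaces of $J_i$ with eigenvalue below $-r$.

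Define $\Lambda_i$ and $G$ as in (2.5), but with $(a+r)_+$ and $(b+r)_+$ in place of $a_+$ and $b_+$. For $a,b\ge-r$ we have $(2r+a+b)\varphi(a+r,b+r)=a-b$. Together with (3.9), this gives $\frac12(D\Lambda_i+\Lambda_iD)=-i[H_i,D]$. Summing over $i$,

$$\frac d{d\theta}\operatorname{Tr}\rho_\theta^{\otimes N}A\Big|_{\theta=0}=\langle G,A\rangle\qquad(A\in\mathcal A).\tag{3.10}$$

We compute $\|G\|$ in a form that will be needed again. For a bounded real function $\psi$, put

$$\Lambda^\psi=|+\rangle\langle-|\otimes Z+|-\rangle\langle+|\otimes Z^*,\qquad Z=\sum_{x,y}\psi(x,y)\Pi_x^+\Pi_y^-.$$

Here $|\pm\rangle$ refers to the spin of copy $0$, and $\Pi^\pm$ are the spectral projections of $1+J^\pm/r$, with $J^\pm=\sum_lP_\pm^{(l)}(0\,l)$. The summands of $G$ correspond to $\psi(x,y)=\varphi(x_+,y_+)$.

Fix the signs of the other copies, and let $D_\pm=\sum r^{-|\pi|}\pi$ over the permutations of those with sign $\pm$. If the factor $\mathcal K$ of copy $0$ is in the state $Q_\pm/r$, the density with respect to $\tau$ is $(1+J^\pm/r)D_+D_-$. Moreover,

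$$\tau(D_+D_-\Pi_x^+\Pi_y^-)=\tau(D_+\Pi_x^+)\,\tau(D_-\Pi_y^-),$$

because the two permutation groups involved meet only in the identity. If $m$ of the signs are positive, the factors on the right are $\nu_m\{x\}$ and $\nu_{N-1-m}\{y\}$. With $x$ and $y$ as in (2.11), it follows that

$$\operatorname{Tr}(\rho'\otimes\rho^{\otimes(N-1)})\Lambda^\psi=\tfrac12E(x-y)\psi,\qquad\|\Lambda^\psi\|^2=\tfrac12E(x+y)\psi^2.\tag{3.11}$$

Thus $\|G\|^2=Ne_{N,r}$. By (3.10), the observable $G/(Ne_{N,r})$ has the required mean and has variance $1/(Ne_{N,r})$.

For the lower bounds, average $\rho_\theta^{\otimes N}$ over a uniform $Q$ in a subspace of dimension $2r$. By Schur–Weyl duality the average lies in the image of $\mathcal A$, so (3.10) identifies its score function as $G$. Its information is $Ne_{N,r}$ at every $\theta$. The Cauchy–Schwarz inequality now gives the lower bound on the variance.

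No measurement on the averaged model has larger Fisher information (Braunstein and Caves (1994)). The van Trees inequality (Gill and Levit (1995)) bounds the Bayes risk below by the reciprocal of the sum of this information and that of the prior. The prior $\theta_0^{-1}\cos^2(\pi\theta/2\theta_0)$ has information $\pi^2/\theta_0^2$, which gives the bound on $\mathcal R_{N,r}$.

The distribution $\nu_m$ lives on $[0,\infty)$ and has mean $1$ and second moment $1+m/r^2$. Let $\tilde E$ refer to the size-biased distributions $x\,\nu_m(dx)$. Then

$$1-e_{N,r}=2\tilde E(x+y)^{-1}.$$

Since $\tilde E(x+y)=2+(N-1)/r^2$, Jensen's inequality gives the upper bound on $e_{N,r}$. By (3.9), size-biasing amounts to putting system $0$ in the state $Q_+/r$ as well. Lemma 3.1 therefore gives

$$2\tilde E(x+y)^{-1}\le\tfrac12\tilde E(x^{-1}+y^{-1})\le r^2E(m+1)^{-1}\le2r^2/N.$$

This completes the proof of (2.12).

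(ii) Let $\mathcal E$ delete from an element of the group algebra all permutations that move $0$, and let $J=\sum_{l=1}^m(0\,l)$. We use the following results of Biane (1998, 2001). The element $\mathcal Ef(J)$ is central, and acts on a Young diagram as the integral of $f$ against its transition measure. If $r\to\infty$ and $m/r^2\to\gamma\in(0,\infty)$, then for bounded continuous $f$,

$$\mathcal Ef(1+J/r)\to\int f\,d\mathrm{MP}_\gamma\quad\text{in probability in the state }(Q_+/r)^{\otimes m}.\tag{3.12}$$

Here $\mathrm{MP}_\gamma$ is the Marchenko–Pastur law with mean $1$ and variance $\gamma$. In particular $\nu_m\to\mathrm{MP}_\gamma$ weakly. The second moments are bounded, so $e_{N,r}\to e(\alpha)$. By (2.12), it remains to construct an estimator that attains the bound.

Fix $\epsilon\in(0,1)$. On $k=\lfloor\epsilon N/3\rfloor$ copies, measure the average of $\sigma_x^{(i)}\sigma_z^{(l)}(i\,l)$ over $i\ne l$. Its mean is $\sin2\theta/(4r)$. Averaging a term over one of its two copies leaves an operator of norm at most $1/(2r)$, so the variance is $O(k^{-1}r^{-2}+k^{-2})$. Inverting the mean on $\Theta$ gives an estimator with risk $O(1/N)$. Let $t$ be the median of three such estimators, and put $\delta=\theta-t$. Uniformly in $N$, $\theta$ and $Q$,

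$$P(N\delta^2>u)=O(u^{-2}).\tag{3.13}$$

Let $n\sim(1-\epsilon)N$ be the number of remaining copies, and put $\gamma=(1-\epsilon)\alpha/2$. Choose for $\psi$ a finite sum of products $f(x)g(y)$ of smooth functions with compact support. Put

$$\mu=\tfrac12\int(x-y)\psi\,d\mathrm{MP}_\gamma^{\otimes2},\qquad v=\tfrac12\int(x+y)\psi^2\,d\mathrm{MP}_\gamma^{\otimes2}.$$

By approximating $\varphi$ we can arrange that $v/\mu^2\le1/e(2\gamma)+\epsilon$. Rotate the remaining copies into $\rho_\delta$, measure $G=\sum_i\Lambda_i^\psi$, and set $T=t+G/(n\mu)$.

Formulas (3.4) apply, with $W=\rho'\sin\delta$. The observable $\Lambda^\psi$ is bounded uniformly in $N$. By Fourier inversion, $f$ and $g$ are Lipschitz for the operator norm, so deleting one copy from $J^\pm$ changes $\Lambda^\psi$ by $O(1/r)$. Since $\bar\rho-\rho$ has trace zero, replacing $\bar\rho$ by $\rho$ one copy at a time costs $O(\delta^2/r)$ for each copy that enters only through $J^\pm$. We may also delete copy $2$ from $\Lambda_1^\psi$ and copy $1$ from $\Lambda_2^\psi$. Using (3.11), we find, uniformly for $N\delta^2\le r^{1/2}$,

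$$\begin{gathered}E\Lambda_1^\psi=\delta\{\mu+o(1)\},\qquad E(\Lambda_1^\psi)^2=v+o(1),\\E\Lambda_1^\psi\Lambda_2^\psi=\delta^2\{\operatorname{Tr}\rho^{\otimes(n-2)}\Gamma^2+o(1)\}.\end{gathered}\tag{3.14}$$

Here $\Gamma=\operatorname{Tr}_0(\rho'\otimes1)\Lambda^\psi$ acts on the other $n-2$ copies.

We claim that $\|\Gamma-\mu\|\to0$. Restrict $\mathcal K$ to the range of $Q_++Q_-$, and take a basis $e_u$ adapted to $Q_\pm$. Fix the signs, and let $\xi_\pm$ be the product state of the factors $\mathcal K$ with sign $\pm$. Put $F=f(1+J^+/r)$ and $B=g(1+J^-/r)$. Their matrix entries $F_{uw}$ and $B_{uw}$ with respect to copy $0$ act on disjoint sets of copies. The operator $\Gamma$ is a sum of terms $\operatorname{Tr}_0(Q_+-Q_-)(FB+BF)/(4r)$. A typical part of such a term is

$$r^{-1}\operatorname{Tr}_0Q_+FB=r^{-1}\sum_{u:\,Q_+e_u=e_u}\ \sum_wF_{uw}\otimes B_{wu}.\tag{3.15}$$

Conjugation by diagonal unitaries shows, as before, that the operators $F_{uw}\xi_+^{1/2}$ with $u\ne w$ are orthogonal in the Hilbert–Schmidt sense. Their squared norms sum to at most $2r\sup f^2$. Applied to $(\xi_+\otimes\xi_-)^{1/2}$, the terms of (3.15) with $u\ne w$ therefore have total squared norm $O(1/r)$.

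Now consider the terms with $u=w$. On the range of $\xi_-$ we have $B_{uu}=\mathcal EB$, because $e_u$ is orthogonal to $Q_-$. On the range of $\xi_+$ we have $r^{-1}\sum_uF_{uu}=\mathcal E\{(1+J^+/r)F\}$, as one checks for a single permutation in place of $F$. Each sign occurs $\gamma r^2\{1+o_P(1)\}$ times. By (3.12), the operator (3.15) thus converges in mean square to $\int xf\,d\mathrm{MP}_\gamma\int g\,d\mathrm{MP}_\gamma$. The same argument applies to the order $BF$, and to $Q_-$ with $y$ in place of $x$. This proves the claim.

It follows from (3.14) that

$$E\{(G-n\mu\delta)^2\mid t\}=n\{v+o(1)\}+o(n^2\delta^2),$$

uniformly for $N\delta^2\le r^{1/2}$. For all $\delta$ the left side is $O(n+n^2\delta^2)$, by (3.4). In view of (3.13),

$$\limsup N\sup_{Q,\theta}E(T-\theta)^2\le\frac v{(1-\epsilon)\mu^2}.$$

Letting $\epsilon\to0$ and using the continuity of $e$ completes the proof. ∎
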